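# The Price of Local Design in Nash Equilibrium Seeking for General Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast single-input single-output linear agents without imaginary-axis zeros can reach the Nash equilibrium of a strongly monotone, Lipschitz game with condition number $\kappa\ge10$. Each agent uses a finite-dimensional linear time-invariant rule, driven by its own state and measured gradient. The rule is chosen from the agent's own model, so equal models receive equal rules. Convergence time is measured relative to the slowest agent present, whose time constant is set by its right-half-plane zeros. If the time constants are known to lie within a factor $H$, the optimal time for four or more players is $\Theta(\kappa\min\{\kappa,\sqrt H\})$. For aggregative games with two or more players, it is $\Theta(\kappa\sqrt H)$ when $H\le\kappa$, and $\Theta(\kappa^2)$ when no bound is known. In the latter case, plain integration of the gradient is optimal up to an absolute constant. The rules attaining these bounds converge globally and reject disturbances generated by known exosystems.

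**Index Terms:** aggregative games, linear systems, lower bounds, Nash equilibrium seeking, nonminimum-phase zeros.

## I. Introduction

Games among physical agents arise in electricity markets, sensor networks and communication networks. In these applications a strategy is the output of a dynamical system, and the Nash equilibrium (NE) has to be reached by feedback. NE seeking rules are available for multi-integrators with disturbances [2], for linear agents in quadratic network games [3], and for stable plants under a separation of time scales [4].

Cai, Xiao, Wei, Yu and Fang [1] considered aggregative games of general linear systems. Their rule combines state feedback, a disturbance observer, and proportional-integral action on the measured gradient. Its tuning is local, since the conditions imposed on agent $i$ involve only the model of agent $i$. The analysis gives no convergence rate. It also applies the positive real lemma to the loop from gradient to output, so it does not cover agents with right-half-plane zeros, such as hydro turbines. Small integral gains are the usual remedy [5]. This raises the question of how much faster a more elaborate rule can be if the tuning is to remain local.

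For players without dynamics, the corresponding question is settled. Gradient play needs a number of steps of order $\kappa^2$ per constant reduction of the error. Extragradient and optimistic methods [6] need order $\kappa$, which is optimal [7], [8]. Limits of this kind can also be derived from gain-margin theory [9]. Optimistic methods extend to delayed feedback [10], [11], although the result of [11] for player-dependent delays has the players coordinate on a common delay. The effect of unequal step sizes [12], [13] and of multiplicative noise [14] has been studied for particular methods. Passivity is necessary for a class of higher-order replicator dynamics to be locally stable in all contractive games [15]. None of these results excludes a locally tuned rule with time of order $\kappa$.

The objective of this paper is to determine what local tuning costs. The viewpoint is that of control design with limited model information, introduced for linear-quadratic regulation in [16], [17]. For the linear time-invariant designs defined in Section III, there are three contributions.

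1) A lower bound of order $\kappa^2$ is proved for aggregative games when the agents' time constants are unrestricted. It holds for every $N\ge2$ and for rules of any order. The lower bounds of [7], [8] for this monotonicity class are of order $\kappa$.

2) The value of partial knowledge is determined. If the time constants lie within a factor $H$, the optimal time over all strongly monotone, Lipschitz games with $N\ge4$ is of order $\kappa\min\{\kappa,\sqrt H\}$. For $H\le\kappa$, the same order holds for aggregative games with $N\ge2$.

3) Two strategy-updating rules attain these bounds, for nonquadratic costs and any relative degree. The first has the form of the rule in [1], with explicit gains and no proportional term.

Section II collects the tools, and Section III defines local designs. Section IV proves the lower bounds and analyzes the two rules. Section V gives two examples, and Section VI lists the questions that remain.

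## II. Preliminaries

Notations: $|\cdot|$ is the Euclidean or spectral norm, and $\mathrm j=\sqrt{-1}$. A block diagonal matrix is written $\mathrm{blk}\{\cdot\}$. The Laplace transform of $y$ is $\hat y$. Constants in $\Theta(\cdot)$ are absolute.

### A. Positive Real Functions

**Lemma 1.** Let $\Phi$ and $\Psi$ be analytic on the half-planes below and real on the real axis.

1) If $\operatorname{Re}\Phi>0$ on $\operatorname{Re}s>-\alpha$, then $(s+\alpha)\Phi(s)$ is nondecreasing for real $s>-\alpha$.

2) If $\Psi$ takes no value in $(-\infty,0]$ on $\operatorname{Re}s>0$, then $s^2\Psi(s)$ is nondecreasing for real $s>0$.

**Proof.** Harnack's inequality for a half-plane gives $|\Phi'(s)|\le\Phi(s)/(s+\alpha)$ for real $s$, which proves 1). For 2), apply 1) to the principal square root of $\Psi$. ∎

### B. Weighted Norms

For fixed $\alpha>0$ and a time $t$, put
$$\|v\|^2=\int_0^t e^{2\alpha t'}|v(t')|^2\,dt'.$$
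Let $P$ be a proper rational function, analytic and bounded by $\beta$ on $\operatorname{Re}s\ge-\alpha$. By Parseval's identity and causality, its zero-state response satisfies
$$\|Pv\|\le\beta\|v\|.\tag{1}$$
Constants in $O(\cdot)$ may depend on the system and its initial state, but not on $t$.

### C. Aggregative Games

Player $i\in\{1,\dots,N\}$ has a strategy $y_i\in\mathbb R$ and a cost $J_i(y)$. The game is *aggregative* if each $J_i$ depends only on $y_i$ and $\sigma=\sum_l y_l$. The pseudo-gradient $\phi$ has components $\phi_i=\partial J_i/\partial y_i$.

**Assumption 1.** Each $J_i$ is continuously differentiable and convex in $y_i$. For all $y,y'$,
$$(y-y')^T(\phi(y)-\phi(y'))\ge\mu|y-y'|^2,\qquad|\phi(y)-\phi(y')|\le L|y-y'|,$$
where $\mu>0$ and $\kappa=L/\mu\ge10$.

The game then has a unique NE $y^*$, and $\phi(y^*)=0$. Throughout the paper,
$$\ell=\frac{L-\mu}3,\qquad K=1+\frac\ell\mu=\frac{\kappa+2}3\ge4 .$$

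Call a real $N\times N$ matrix $M$ *admissible* if $M+M^T\succeq0$ and $|M|\le3$. For $c\in\mathbb R^N$, the costs
$$J_i=\tfrac12(\mu+\ell M_{ii})y_i^2+\ell y_i\sum_{l\ne i}M_{il}y_l-c_iy_i\tag{2}$$
give $\phi(y)=(\mu I+\ell M)y-c$ and satisfy Assumption 1. The game (2) is aggregative if the off-diagonal entries within each row of $M$ are equal.

## III. Problem Formulation

As in [1], agent $i$ has a model $\Sigma_i=(A_i,B_i,C_i,S_i,U_i)$ with scalar input and output:
$$\dot x_i=A_ix_i+B_i(u_i+d_i),\quad y_i=C_ix_i,\qquad\dot\nu_i=S_i\nu_i,\quad d_i=U_i\nu_i.\tag{3}$$

**Assumption 2.** The pair $(A_i,B_i)$ is controllable, and $(A_i,C_i)$ and $(S_i,U_i)$ are observable. The eigenvalues of $S_i$ are distinct and imaginary. The function $C_i(sI-A_i)^{-1}B_i$ has no zero on the imaginary axis.

The *time constant* of agent $i$ is
$$\tau_i=\max\Big\{1,\ \sum_k\frac1{\operatorname{Re}z_k}\Big\},$$
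where the $z_k$ are its right-half-plane zeros, counted with multiplicity. The number $1$ fixes the unit of time. The agents know that $\tau_i\le H$ for all $i$, where $H\in[1,\infty]$. They do not know $\tau_{\max}=\max_i\tau_i$.

Agent $i$ measures $x_i$ and $e_i=-\phi_i(y)$, as in the perfect information case of [1]. A *strategy-updating rule* is a real linear time-invariant controller of any finite order,
$$\dot w_i=A_{ci}w_i+B_{ci}\begin{bmatrix}x_i\\e_i\end{bmatrix},\qquad u_i=C_{ci}w_i+D_{ci}\begin{bmatrix}x_i\\e_i\end{bmatrix}.\tag{4}$$

**Definition 1.** A *local design* is a map that assigns a rule (4) to each model satisfying Assumption 2 with time constant at most $H$. The map may depend on $\mu$, $L$, $H$ and $N$. No regularity of the map is required.

**Definition 2.** A local design has *time factor* $T>0$ on a class of games if, for all choices of $N$ such models, all games in the class and all initial states, the closed-loop states are bounded and
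$$|y(t)-y^*|=O\big(e^{-t/(T\tau_{\max})}\big).$$

Let $T_{\rm all}$ be the infimum of the time factors on the class of all games satisfying Assumption 1. Let $T_{\rm agg}$ be the infimum on the aggregative games in that class. Clearly $T_{\rm agg}\le T_{\rm all}$. The problem is to estimate these two numbers.

**Remark 1.** The rate is compared with the slowest agent that is actually present. Tuning every agent for the time constant $H$ is allowed, but it wastes a factor $H$ when all the agents happen to be fast. Definition 1 gives equal rules to equal models. Rules that depend on a player's label, and nonlinear or time-varying rules, are not covered by the lower bounds.

## IV. Main Results

The lower bounds are proved first, for aggregative games and then for general games. Two rules that attain them are given afterwards.

### A. Lower Bounds for Aggregative Games

It suffices to treat finite $H$, because a design for $H=\infty$ restricts to every finite $H$. For $z\in[1/H,1]$, fix a model $\Sigma_z$ with the hydro-turbine transfer function
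$$\frac{1-s/z}{(1+s/(2z))(1+s/z)}\tag{5}$$
and any exosystem allowed by Assumption 2. Its time constant is $1/z$.

Fix a local design with time factor $T$ on either class of games, and let $a=1/T$. Only two of its properties will be used, and only for the games (2) in that class.

- **(P1)** If all agents have the model $\Sigma_z$, the states are bounded and $|y-y^*|=O(e^{-azt})$.
- **(P2)** If every agent has one of two models $\Sigma_z,\Sigma_{z'}$, the states are bounded.

Let $G_z$ be the transfer function from $e_i$ to $y_i$ of $\Sigma_z$ under its rule. It is real, rational and strictly proper. Define
$$f_z=\frac{\ell G_z}{1+\mu G_z},\qquad g_z=1+f_z.$$
For agents with models $\Sigma_{z_1},\dots,\Sigma_{z_N}$, let $\mathbf f=\operatorname{diag}\{f_{z_1},\dots,f_{z_N}\}$.

**Lemma 2.** The function $f_z$ is analytic on $\operatorname{Re}s>-az$, with $f_z(0)=K-1$ and $f_z(z)=0$. Let $M$ be admissible and define games in the class. Then $\det(I+\mathbf f(s)M)\ne0$ on $\operatorname{Re}s>-az$ for the populations in (P1), and on $\operatorname{Re}s>0$ for those in (P2).

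**Proof.** Start all states, including those of the exosystems, at zero. Since $\hat e=c/s-(\mu I+\ell M)\hat y$,
$$\ell s\hat y=Wc,\qquad W=(I+\mathbf fM)^{-1}\mathbf f .$$
The vector $c$ is arbitrary. Hence (P2) makes $W$ analytic on $\operatorname{Re}s>0$. Likewise, (P1) makes $W$ analytic on $\operatorname{Re}s>-az$, with $W(0)c=\ell y^*$.

Take $M=0$ in (P1). Then $W=f_zI$ and $y^*=c/\mu$, which gives the analyticity of $f_z$ and $f_z(0)=\ell/\mu$. The input $u_i$ is bounded, so $\hat u_i$ is analytic at $s=z$. By (5), $\hat y_i(z)=0$, and therefore $f_z(z)=0$.

For general $M$, both $I+\mathbf fM$ and its inverse $I-WM$ are analytic on the stated half-plane. So the determinant has no zero there. ∎

The next lemma uses games with two groups of players. An increase of $\sigma$ raises the marginal costs in one group and lowers them in the other.

**Lemma 3.** Let $N\ge2$ and $z,z'\in[1/H,1]$.

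1) $\operatorname{Re}g_z>0$ on $\operatorname{Re}s>-az$. Consequently $sg_z(s)$ is nondecreasing for $s>0$, and
$$g_z(s)\ge\frac{Kaz}{s+az}\quad(s\ge0),\qquad Ka\le\frac43.\tag{6}$$

2) The function $s^2\big(1+f_z(s)g_{z'}(s)\big)$ is nondecreasing for $s>0$.

**Proof.** Let $0<q\le1$ and $q\le p\le2$. Let $N_1$ be the least positive integer with $q(N-N_1)/N_1\le4$. Then $N_1\le N/2$. Put $N_2=N-N_1$ and $\theta=\sqrt{q/(N_1N_2)}$, and define
$$(My)_i=\begin{cases}(p-N_1\theta)y_i+\theta\sigma,&i\le N_1,\\ N_2\theta\,y_i-\theta\sigma,&i>N_1.\end{cases}$$
The corresponding games are aggregative. We check that $M$ is admissible.

First, $N_2\theta=\sqrt{qN_2/N_1}\le2$. If $N_1\ge2$, minimality gives
$$4<q\,\frac{N_2+1}{N_1-1}\le4q\,\frac{N_2}{N_1}.$$
In that case $N_2\theta>1$, and so $N_1\theta=q/(N_2\theta)<p$. Therefore, on vectors that are supported in one group and have zero sum, $M$ is multiplication by a number in $[0,2]$.

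The orthogonal complement of these vectors is spanned by the normalized indicator vectors of the two groups. It is invariant, and in this basis $M$ acts as
$$\begin{bmatrix}p&\sqrt q\\-\sqrt q&0\end{bmatrix}.$$
Thus $M+M^T\succeq0$ and $|M|\le3$.

Give the first group the model $\Sigma_z$ and the second group $\Sigma_{z'}$. The same plane is invariant under $\mathbf f$, so Lemma 2 yields
$$1+pf_z+qf_zf_{z'}\ne0.\tag{7}$$
This holds on $\operatorname{Re}s>0$, and on $\operatorname{Re}s>-az$ when $z'=z$.

For 1), let $z'=z$ and suppose that $\operatorname{Re}f_z(s)\le-1$. Then $q=|f_z(s)|^{-2}$ and $p=-2q\operatorname{Re}f_z(s)$ are allowed values, and they violate (7). Hence $\operatorname{Re}g_z>0$. Lemma 1 with $\alpha=0$ gives the monotonicity. With $\alpha=az$ and $g_z(0)=K$, it gives the first inequality in (6). At $s=z$ this inequality reads $1\ge Ka/(1+a)$, so $Ka\le K/(K-1)\le4/3$.

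For 2), take $p=q$ in (7). Then $1+qf_zg_{z'}\ne0$ for every $q\in(0,1]$. So $1+f_zg_{z'}$ takes no value in $(-\infty,0]$, and Lemma 1 applies. ∎

**Theorem 1.** Under Assumptions 1 and 2, for every $N\ge2$,
$$T_{\rm agg}\ge\tfrac1{30}\,\kappa\sqrt{\min\{\kappa,H\}}.\tag{8}$$
If $H>1$, then also
$$T_{\rm agg}\ge10^{-4}\,\kappa^2\exp\Big(-\frac{2(\ln\kappa)^2}{\ln H}\Big).\tag{9}$$

**Proof.** For (8), let $z=1/H$, $z'=1$ and $s_0=Kaz/4$. Then $az\le s_0\le z$. By (6),
$$f_z(s_0)\ge1,\qquad g_1(s_0)\ge\frac{4KH}{K+4H}\ge\tfrac12\min\{K,H\}.$$
Lemma 3 and $f_z(z)=0$ give $f_z(s_0)g_1(s_0)\le z^2/s_0^2=16/(Ka)^2$. Hence $T^2\ge K^2\min\{K,H\}/32$, and (8) follows from $K\ge\kappa/3$.

The proof of (9) uses agents at all intermediate time scales. As $s$ grows, each function $sf_z(s)$ must fall to zero. By Lemma 3, it can fall quickly only while $sg_{z'}(s)$ rises for faster models $z'$. Those models must later lose what they have gained. The following four steps add up these losses and gains.

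*1) Normalization.* Put
$$Y=\ln H,\quad\Lambda=\ln\frac K4,\quad R=\ln\frac8{Ka}\ge\ln6,\quad\Delta=\Lambda-R=\ln\frac{K^2a}{32}.$$
We will prove
$$\Delta\le\frac72+\frac{2\Lambda^2}Y.\tag{10}$$
This is immediate if $\Delta\le0$ or $Y<2\Lambda$. So assume $\Delta>0$ and $Y\ge2\Lambda>\Lambda+R$.

For real $m\in[0,Y]$, let $z(m)=2^{\lfloor m/\ln2\rfloor}/H$. Then $e^m/(2H)<z(m)\le e^m/H$. Only finitely many models occur, so the functions below are measurable in $m$. Substitute $s=Kae^\lambda/(8H)$ and define
$$X_m(\lambda)=e^{\lambda-m}g_{z(m)}(s),\qquad Z_m(\lambda)=e^{\lambda-m}f_{z(m)}(s)=X_m(\lambda)-e^{\lambda-m}.$$
Primes will denote derivatives in $\lambda$.

By Lemma 3, $X_m$ is positive and nondecreasing. At $\lambda=m-\Lambda$ we have $s<az(m)$, so $g_{z(m)}(s)\ge K/2$. Therefore
$$X_m(\lambda)\ge2\qquad(\lambda\ge m-\Lambda).\tag{11}$$
The point $s=z(m)$ corresponds to some $\lambda\in(m,m+R]$. At that point $Z_m=0$ and $X_m\le e^R$. Consequently,
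$$E_m:=\ln\frac{X_m(m)}2\in[0,R],\qquad Z_m(m)=X_m(m)-1\ge e^{E_m}.$$

*2) Loss of one agent.* Let $\lambda_m\in(m,m+R)$ be the first point after $m$ at which $Z_m=e^{-\Delta}$. Define $\psi_m=\max\{0,-Z_m'/Z_m\}$ on $[m,\lambda_m]$, and $\psi_m=0$ elsewhere. Also put $\psi_m=0$ for $m\notin[0,Y]$. For $m\in[0,Y]$,
$$\int_m^{m+R}\psi_m(\lambda)\,d\lambda\ge E_m+\Delta.\tag{12}$$
By part 2) of Lemma 3, $e^{2\lambda}+e^{m+n}Z_mX_n$ is nondecreasing for all $m,n\in[0,Y]$. Differentiate, and use $Z_m\ge e^{-\Delta}$ on $[m,\lambda_m]$. This gives
$$\psi_m(\lambda)\le\frac{X_n'(\lambda)+2e^{\Delta+2\lambda-m-n}}{X_n(\lambda)}.\tag{13}$$
The right side is nonnegative, so (13) holds for all real $m$ and $\lambda$ and all $n\in[0,Y]$.

*3) Matching of agents.* Fix $\lambda\in[0,Y-\Lambda]$. For $n\in[\lambda,\lambda+\Lambda]$, set
$$\eta(n)=\int_n^{\lambda+\Lambda}\frac{dv}{X_v(\lambda)},\qquad m(n)=2\lambda-n+\Delta+\eta(n).$$
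The map $m(\cdot)$ is Lipschitz and decreasing, with $|dm/dn|=1+1/X_n\le3/2$ almost everywhere by (11). Moreover, $m(\lambda)\ge\lambda$ and $m(\lambda+\Lambda)=\lambda-R$. Its range therefore contains every $m$ with $\psi_m(\lambda)\ne0$. Changing variables and applying (13) to the pair $(m(n),n)$ gives
$$
\begin{aligned}
\int\psi_m(\lambda)\,dm&\le\int_\lambda^{\lambda+\Lambda}\Big(1+\frac1{X_n}\Big)\frac{X_n'+2e^{-\eta(n)}}{X_n}\,dn\\
&\le\int_\lambda^{\lambda+\Lambda}\Big(\ln X_n-\frac1{X_n}\Big)'dn+3.
\end{aligned}\tag{14}
$$
The last step uses $\int_\lambda^{\lambda+\Lambda}e^{-\eta(n)}X_n^{-1}\,dn=1-e^{-\eta(\lambda)}\le1$.

*4) Summation.* Integrate (14) over $\lambda\in[0,Y-\Lambda]$. All integrands are nonnegative. For fixed $n$, the variable $\lambda$ ranges over a subset of $[n-\Lambda,n]$. On that interval $\ln X_n-1/X_n$ increases by at most $E_n+1/2$, by (11). Applying (12) to the left side, we obtain
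$$\int_0^{Y-\Lambda-R}(E_m+\Delta)\,dm\le\int_0^YE_n\,dn+\frac72Y.$$
The integrals of $E$ cancel except on an interval of length $\Lambda+R$, where $E_n\le R$. Hence
$$\Delta Y\le(\Lambda+R)(R+\Delta)+\tfrac72Y\le2\Lambda^2+\tfrac72Y,$$
which is (10). Thus $T\ge K^2e^{-7/2}e^{-2\Lambda^2/Y}/32$. Since $K\ge\kappa/3$, $0\le\Lambda\le\ln\kappa$ and $288e^{7/2}<10^4$, inequality (9) follows. ∎

**Remark 2.** No rate was assumed for mixed populations. So if a local design satisfies (P1) with $1/a$ below the bound in (8) or (9), then (P2) fails. Such a design has unbounded trajectories in some quadratic aggregative game with only two agent models.

### B. Lower Bound for General Games

Without the aggregative structure, two models suffice to give the sharp order for every $H$.

**Theorem 2.** Under Assumptions 1 and 2, for every $N\ge4$,
$$T_{\rm all}\ge\tfrac1{300}\,\kappa\min\{\kappa,\sqrt H\}.$$

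**Proof.** Let $\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $\operatorname{Re}s>0$. Apply Lemma 2 to identical agents and $M=\mathrm{blk}\{pI_2+q\Omega,\,0\}$, where $p\ge0$ and $p^2+q^2\le9$. It gives $1+(p+\mathrm jq)f_z\ne0$. Hence, for every $z$,
$$\operatorname{Re}f_z(s)\le0\ \Longrightarrow\ |f_z(s)|<\tfrac13.\tag{15}$$

Now let $z=1/H$. Give agents 1 and 2 the model $\Sigma_z$, and give the others the model $\Sigma_{z'}$ with $z'=1$. For $|b|\le1$ and $|\varepsilon|\le2$, the skew-symmetric matrix
$$M=\mathrm{blk}\left\{\begin{bmatrix}0&bI_2\\-bI_2&\varepsilon\Omega\end{bmatrix},\,0\right\}$$
is admissible. Diagonalizing $\Omega$ in Lemma 2 gives
$$1+\mathrm j\varepsilon f_1+b^2f_zf_1\ne0.\tag{16}$$

We claim that $\Phi=f_z+4/g_1$ has positive real part. Where $\operatorname{Re}f_z\ge0$, this follows from Lemma 3. Elsewhere $|f_z|<1/3$ by (15), and there are two cases.

If $|f_1|\le1$, then $\operatorname{Re}(1/g_1)\ge1/2$, and the claim holds.

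If $|f_1|>1$, let $w=1/f_1$. Then $|w|<1$, and $\operatorname{Re}w>0$ by (15). Suppose that $\operatorname{Re}f_z\le-\operatorname{Re}w$. The values
$$b^2=-\frac{\operatorname{Re}w}{\operatorname{Re}f_z},\qquad\varepsilon=-\operatorname{Im}(w+b^2f_z)$$
are then allowed, and they violate (16). So $\operatorname{Re}f_z>-\operatorname{Re}w$. On the other hand,
$$\operatorname{Re}\frac4{g_1}=\frac{4(1+\operatorname{Re}f_1)}{|1+f_1|^2}\ge\frac{\operatorname{Re}f_1}{|f_1|^2}=\operatorname{Re}w.$$
This proves the claim.

Since $a<1$, Lemma 1 gives $a\Phi(az)\le\Phi(z)$. By (6),
$$\Phi(az)\ge\frac K2-1\ge\frac K4,\qquad\Phi(z)=\frac4{g_1(z)}\le\frac{4(z+a)}{Ka}.$$
Therefore $K^2a\le16\big(1+1/(aH)\big)$. It follows that $T\ge K^2/32$ or $T^2\ge K^2H/32$. The theorem follows from $K\ge\kappa/3$. ∎

### C. Strategy-updating Rules Attaining the Bounds

Both rules generate a reference $r_i$, which the agent follows with the controller
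$$
\begin{aligned}
u_i&=-F_ix_i+h_ir_i-U_i\bar\nu_i,\qquad\bar\nu_i=\zeta_i+k_{oi}B_i^Tx_i,\\
\dot\zeta_i&=S_i\bar\nu_i-k_{oi}B_i^T\big(A_ix_i+B_i(u_i+U_i\bar\nu_i)\big).
\end{aligned}\tag{17}
$$
The disturbance observer is that of [1]. With $\rho_i=\nu_i-\bar\nu_i$,
$$\dot x_i=(A_i-B_iF_i)x_i+B_i(h_ir_i+U_i\rho_i),\qquad\dot\rho_i=(S_i-k_{oi}B_i^TB_iU_i)\rho_i.$$
Choose $k_{oi}$ so that all observer poles have real part at most $-1/\tau_i$.

Let $\varrho_i\ge1$ be the relative degree of the agent. Choose $F_i$ so that the eigenvalues of $A_i-B_iF_i$ are the left-half-plane zeros, the reflections $-\bar z_k$ of the right-half-plane zeros, and $\varrho_i$ copies of $-\varrho_i/\tau_i$. Choose $h_i$ for unit static gain. The transfer function from $r_i$ to $y_i$ is then
$$P_i(s)=\Big(1+\frac{\tau_is}{\varrho_i}\Big)^{-\varrho_i}\prod_k\frac{1-s/z_k}{1+s/\bar z_k}.\tag{18}$$

**Lemma 4.** Let $0<\alpha\le1/(4\tau_i)$, and let $\dot r_i$ be locally Lipschitz. Under Assumption 2 and controller (17),
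$$
\begin{aligned}
\|y_i-r_i\|&\le10\tau_i\|\dot r_i\|+O(1),\\
\|\dot y_i-\dot r_i\|&\le10\tau_i\|\ddot r_i\|+O(1),\\
\|\dot y_i\|&\le3\|\dot r_i\|+O(1).
\end{aligned}
$$

**Proof.** Omit the index $i$, and let $\operatorname{Re}s\ge-1/(4\tau)$. Put $\epsilon_k=1/(4\tau\operatorname{Re}z_k)$, so that $\sum_k\epsilon_k\le1/4$.

The $k$th all-pass factor in (18) has modulus at most $(1+\epsilon_k)/(1-\epsilon_k)$. It differs from $1$ by at most $8|s|/(3\operatorname{Re}z_k)$. Each of the $\varrho$ low-pass factors has modulus at most $(1-1/(4\varrho))^{-1}$, and differs from $1$ by at most $4\tau|s|/(3\varrho)$. The product of all the modulus bounds is at most $e^{1/4}(4/3)^2<5/2$. Telescoping the product gives
$$|P(s)|\le5/2,\qquad|P(s)-1|\le10\tau|s|.$$

By controllability, the free output response is a combination of derivatives of the impulse response of $P$. It therefore contains only poles of $P$, whose real parts are at most $-1/\tau$. The response to $\rho$ contains only these poles and the observer poles. Thus, up to terms that are $O(e^{-t/(2\tau)})$,
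$$y-r=\frac{P-1}s\,\dot r,\qquad\dot y-\dot r=\frac{P-1}s\,\ddot r,\qquad\dot y=P\dot r.$$
The conclusion follows from (1). ∎

The first rule integrates the gradient and does not use $H$:
$$\dot r_i=k_ie_i,\qquad k_i=\frac\mu{20L^2\tau_i}.\tag{19}$$
The second rule adds a leaky integrator, which plays the part of the optimistic correction in [6]. Its leak time $\tau_0$ is common to all agents, while its gain is local:
$$
\begin{gathered}
r_i=\gamma_i+\xi_i,\qquad\dot\gamma_i=k_ie_i,\qquad\dot\xi_i=-\xi_i/\tau_0+k_ie_i,\\
k_i=\frac{k_0}{\tau_i},\qquad k_0=\frac1{1000L\sqrt H},\qquad\tau_0=160H.
\end{gathered}\tag{20}
$$

**Theorem 3.** Under Assumption 2, the following hold for every $N$ on the class of all games satisfying Assumption 1.

1) The local design (17), (19) has time factor $80\kappa^2$ for every $H\in[1,\infty]$.

2) The local design (17), (20) has time factor $6000\kappa\sqrt H$ if $H\le\kappa^2$.

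**Proof.** The closed loop is globally Lipschitz, so solutions exist for all time and $e(t)$ is locally Lipschitz. Write $\tilde y=y-y^*$ and $k_{\min}=\min_ik_i$. Assumption 1 gives, almost everywhere,
$$e^T\tilde y\le-\mu|\tilde y|^2,\quad|e|\le L|\tilde y|,\quad\dot e^T\dot y\le0,\quad|\dot e|\le L|\dot y|.\tag{21}$$

*1) Rule (19).* Let $\alpha=\mu k_{\min}/4=1/(80\kappa^2\tau_{\max})$ and $V=\sum_i(r_i-y_i^*)^2/(2k_i)$. By (21),
$$\dot V+2\alpha V\le-\mu|\tilde y|^2+L|\tilde y|\,|y-r|+\frac\mu4\big(|\tilde y|+|y-r|\big)^2.$$
Lemma 4 gives $\|y-r\|\le\|\tilde y\|/(2\kappa)+O(1)$. Multiply by $e^{2\alpha t}$ and integrate. Since $\kappa\ge10$,
$$e^{2\alpha t}V(t)+\frac\mu5\|\tilde y\|^2\le O(1+\|\tilde y\|).$$
So $V$ and $\|\tilde y\|$ are bounded. By Lemma 4 and (21), $\|\dot y\|$ is bounded as well.

*2) Rule (20).* Let $\alpha=\mu k_{\min}/6=1/(6000\kappa\sqrt H\tau_{\max})$. Since $H\le\kappa^2$,
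$$6\alpha\tau_0\le\mu k_0\tau_0\le0.16.$$
Define
$$V=\sum_i\frac{(\gamma_i-y_i^*)^2+\xi_i^2+\tau_0^2(\dot\gamma_i^2+\dot\xi_i^2)}{2k_i},\qquad D=\sum_i\frac{\xi_i^2+\tau_0^2\dot\xi_i^2}{k_i\tau_0}.$$
Differentiation and (21) give
$$
\begin{aligned}
\dot V&=e^T(r-y^*)+\tau_0^2\dot e^T\dot r-D\\
&\le-\mu|\tilde y|^2-D+|e|\,|y-r|+\tau_0^2|\dot e|\,|\dot y-\dot r|.
\end{aligned}\tag{22}
$$
Because $\tau_0k_ie_i=\xi_i+\tau_0\dot\xi_i$,
$$\tau_0\sum_ik_ie_i^2\le2D.\tag{23}$$
Using (23) and $\gamma-y^*=\tilde y-(y-r)-\xi$, we obtain
$$2\alpha V\le\frac\mu2\big(|\tilde y|^2+|y-r|^2\big)+6\alpha\tau_0D.\tag{24}$$

Let $\mathcal D=\|\sqrt D\|$. Since $k_0/H\le k_i\le k_0$, inequality (23) implies
$$\|e\|^2\le\frac{\mathcal D^2}{80k_0},\qquad\sum_ik_i^2\|e_i\|^2\le\frac{2k_0}{\tau_0}\mathcal D^2.$$
The transfer function from $e_i$ to $\dot r_i$, and from $\dot e_i$ to $\ddot r_i$, is $k_i(1+2\tau_0s)/(1+\tau_0s)$. Its modulus is at most $2k_i$ on $\operatorname{Re}s\ge-\alpha$, and its transient has bounded weighted norm. By (1), (21) and Lemma 4,
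$$
\begin{aligned}
\|y-r\|&\le20k_0\|e\|+O(1),\\
\|\dot y-\dot r\|&\le20k_0\|\dot e\|+O(1),\\
\|\dot e\|\le L\|\dot y\|&\le6L\sqrt{2k_0/\tau_0}\;\mathcal D+O(1).
\end{aligned}
$$
Therefore, up to terms $O(1+\mathcal D)$,
$$\|e\|\,\|y-r\|\le0.25\,\mathcal D^2,\qquad\frac\mu2\|y-r\|^2\le\frac52\mu k_0\mathcal D^2\le0.001\,\mathcal D^2,$$
$$\tau_0^2\|\dot e\|\,\|\dot y-\dot r\|\le1440L^2k_0^2\tau_0\mathcal D^2\le0.24\,\mathcal D^2.$$
Add (22) and (24), multiply by $e^{2\alpha t}$ and integrate. The result is
$$e^{2\alpha t}V(t)+\frac\mu2\|\tilde y\|^2+\frac13\mathcal D^2\le O(1+\mathcal D).$$
Again $V$, $\|\tilde y\|$ and $\|\dot y\|$ are bounded.

*3) Convergence.* For either rule,
$$e^{2\alpha t}|\tilde y(t)|^2\le|\tilde y(0)|^2+2\alpha\|\tilde y\|^2+2\|\tilde y\|\,\|\dot y\|=O(1).$$
The states of the reference generators are bounded because $V$ is bounded. The signals $\nu_i$ and $\rho_i$ are bounded, and $A_i-B_iF_i$ is Hurwitz. Hence $x_i$ and $\zeta_i$ are bounded too. ∎

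Theorems 1–3 together give the following orders.

**Corollary 1.** Under Assumptions 1 and 2, the optimal time factors of local designs satisfy
$$
\begin{aligned}
T_{\rm all}&=\Theta\big(\kappa\min\{\kappa,\sqrt H\}\big)&&\text{for }N\ge4,\ 1\le H\le\infty,\\
T_{\rm agg}&=\Theta\big(\kappa\sqrt H\big)&&\text{for }N\ge2,\ 1\le H\le\kappa,\\
T_{\rm agg}&=\Theta(\kappa^2)&&\text{for }N\ge2,\ \kappa^{\ln\kappa}\le H\le\infty.
\end{aligned}
$$

**Remark 3.** Rule (17), (19) has the form of the perfect information rule of [1] with zero proportional gain. When $H=\infty$, no proportional term, momentum, optimistic correction or higher-order linear filter improves its time factor by more than an absolute constant.

**Remark 4.** If the agents are told $\tau_{\max}$, they can adopt it as the unit of time and use (20) with $H=1$. The time factor is then $6000\kappa$. Sharing this one number, for example by max-consensus, therefore saves a factor of order $\kappa$ over every local design for $H=\infty$.

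## V. Examples

Both examples use the two-player aggregative game
$$J_1=\tfrac\mu2y_1^2+by_1y_2,\qquad J_2=\tfrac\mu2y_2^2-by_1y_2,\qquad b^2=L^2-\mu^2.$$
The agents are hydro turbines (5) under controller (17), so $P_i(s)=(1-\tau_is)/(1+\tau_is)^2$. Write $\mathcal G_i$ for the transfer function from $e_i$ to $y_i$. Every zero of
$$1+\mathcal G_1\Big(\mu+\frac{b^2\mathcal G_2}{1+\mu\mathcal G_2}\Big)\tag{25}$$
is a closed-loop pole.

Fix $\tau_2=1$, put $p=\tau_1s$, and let $\tau_1\to\infty$. The bracket in (25) tends to $L^2/\mu$, locally uniformly in $p$. This is the Schur complement familiar from two-time-scale gradient play [12], [13]. By Hurwitz's theorem, a right-half-plane zero of the limit of (25) implies instability for all large $\tau_1$.

### A. Integral Rule with a Larger Gain

Use (19) with $k_i=\chi\mu/(L^2\tau_i)$. The limiting equation is
$$p^3+2p^2+(1-\chi)p+\chi=0.$$
By the Routh criterion, it has a right-half-plane root when $\chi>2/3$. Theorem 3 uses $\chi=1/20$. That gain therefore cannot be raised by more than a factor $40/3$ without losing stability.

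### B. Accelerated Rule without a Common Leak Time

Let each agent run (20) with $H=1$ in its own unit of time. That is, $k_i=1/(1000L\tau_i)$ and the leak time is $160\tau_i$. By Theorem 3 and a change of time unit, identical agents converge with time factor $6000\kappa$. For the mixed pair, the limiting equation is
$$160p^4+321p^3+(162-320\chi)p^2+(1+319\chi)p+\chi=0,\qquad\chi=\frac\kappa{1000}.$$
For $\kappa\ge510$, the coefficient of $p^2$ is negative, so a root lies in the open right half-plane. The rule is fast for each type of turbine separately, but unstable when a sufficiently slow turbine meets a fast one. This is the behavior described in Remark 2.

## VI. Conclusion

The speed of locally designed linear time-invariant NE seeking rules has been studied for general linear agents in strongly monotone, Lipschitz games. When the agents' time constants are unrestricted, the optimal time factor is $\Theta(\kappa^2)$ already for aggregative games, and integrating the gradient attains it. With a known bound $H$, the optimal factor over all such games with at least four players is $\Theta(\kappa\min\{\kappa,\sqrt H\})$.

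Three questions are left open.

1) For aggregative games with $\kappa<H<\kappa^{\ln\kappa}$, the bounds in Theorems 1 and 3 do not match in general.

2) The lower bounds have not been proved for nonlinear, time-varying or label-dependent rules.

3) The gradients were assumed to be measured exactly. The additional cost of estimating the aggregator over a graph remains to be determined.
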